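# The Optimal Approximation Factor for Tuning Constraints in Smooth, Strongly Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints improve a learned model only if their levels are well chosen, and a grid search over $m$ levels takes exponentially many training runs. Resilient constrained learning adapts the levels during training, but has no guarantee relative to that search. This paper determines how closely the search can be matched when the multipliers are bounded and the training Lagrangians and test risk are smooth and strongly convex, with condition numbers $\kappa$ and $\kappa_R$. Let $\gamma=\kappa_R(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2$. If $\gamma<1$, one primal-dual run that reads the levels from held-out gradients attains $K=(1+\gamma)^2/(1-\gamma)^2$ times the excess risk of the best specification. Under a second-moment bound, the additive error vanishes with the held-out sample size at a dimension-free rate. When the dimension is large relative to that sample size, a black-box learner needs $e^{\Omega(m)}$ queries to attain a smaller factor, or any finite factor if $\gamma\ge1$. For the squared loss with the $L^2$ inner product, $K$ is the Kantorovich constant $(\kappa+1)^2/(4\kappa)$. In that case, finding multipliers with a smaller factor is NP-hard, even for separable quadratic constraints.

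## 1 Introduction

Learning systems are often trained under requirements such as invariance to transformations or good performance on the data of many clients. These can be imposed through penalties or through constraints [1, 2]. Either way, each requirement brings a hyperparameter. When the requirements express prior knowledge, the best values are those that minimize the test risk, and they depend on an unknown distribution.

Hounie, Ribeiro, and Chamon [1] proposed *resilient constrained learning* to avoid searching for these values. Their method relaxes each constraint until the marginal gain in the training objective equals a marginal cost chosen by the user. Their guarantees concern the problem defined by that cost. They leave open the question that motivates the method: can levels adapted in one run compete with the best levels found by exhaustive search?

This is a bilevel problem, and it is non-convex even when training is strongly convex. Statistical analyses bound the error of a global minimizer of the validation loss, without showing how to find one for many hyperparameters [3–5]. Hypergradient methods scale, but without further structure they only guarantee stationarity [6, 7]. Global results are known under Polyak–Łojasiewicz conditions [8], for data mixtures with sufficiently expressive models [9], and when a perfect regularizer exists [10]. General bilevel programs are hard [11]. To our knowledge, no global approximation factor was known for efficient tuning under smoothness and strong convexity alone.

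This paper identifies the best such factor. It replaces the relaxation cost by a rule that sets each level to the value the constraint would take, to first order, after a gradient step on the test risk. The first contribution is that this local rule has a global guarantee.

**(C1)** For smooth, strongly convex problems with $(\sqrt\kappa-1)(\sqrt{\kappa_R}-1)<2$, every equilibrium of this rule is within an explicit factor $K$ of the best specification with multipliers in a given compact convex set (Section 3).

Local minima of the tuning objective have no such guarantee (Prop. 3). The guarantee can also be obtained without computing an equilibrium.

**(C2)** Under a second-moment bound, $N$ primal-dual steps on $N$ held-out samples attain the factor $K$ up to an additive $O(\sqrt{\log(m+1)/N})$. The constant depends on the conditioning, the moments, and the scale of the problem, but not on the dimension (Section 4).

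The resulting update is a known heuristic. It drops the inverse Hessian from the hypergradient, as is done in regularization tuning [12], example reweighting [13], and data mixing [14]. What is new is its global guarantee, and the fact that this guarantee is optimal.

**(C3)** In high dimension, any black-box learner needs $e^{\Omega(m)}$ queries to improve on $K$, or to obtain a finite factor when the condition in (C1) fails. For the squared loss with the $L^2$ inner product, finding multipliers that improve on $K$ is NP-hard, even when the test distribution is known (Section 5).

## 2 Learning with Tuned Constraints

Let $\mathcal F$ be a finite-dimensional linear space of predictors. Gradients, norms, and condition numbers refer to an inner product on $\mathcal F$ chosen by the user. Let $c_0:\mathcal F\to\mathbb R$ be a training objective and $c=(c_1,\dots,c_m)$ be requirements, all continuously differentiable. Typically they are empirical averages of losses. We condition on the training data and treat them as fixed. For levels $u\in\mathbb R^m$, the constrained learning problem is

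$$\min_{\phi\in\mathcal F}\ c_0(\phi)\quad\text{subject to}\quad c_i(\phi)\le u_i,\quad i=1,\dots,m. \tag{P$_u$}$$

Let $\Lambda\subset\mathbb R^m_+$ be a compact convex set of multipliers with $\|\lambda\|_1\le D$ on $\Lambda$. Define

$$\mathcal L_\lambda=c_0+\sum_{i=1}^m\lambda_ic_i,\qquad \phi_\lambda=\arg\min_{\phi\in\mathcal F}\mathcal L_\lambda(\phi).$$

If (P$_u$) is strongly dual with a multiplier $\lambda\in\Lambda$, its solution is $\phi_\lambda$. This includes the resilient solutions of [1] for every cost whose equilibrium multiplier lies in $\Lambda$. Conversely, $\phi_\lambda$ solves (P$_u$) for $u=c(\phi_\lambda)$, since every feasible $\phi$ satisfies $c_0(\phi)\ge\mathcal L_\lambda(\phi)-\lambda^Tu\ge c_0(\phi_\lambda)$. Searching over levels, penalties, or relaxation costs thus amounts to searching over multipliers.

Predictors are evaluated by a test risk $R(\phi)=\mathbb E[\ell(\phi;\xi)]$, accessible through i.i.d. held-out samples $\xi_1,\dots,\xi_N$. Write $\mathcal E=R-\min_{\mathcal F}R$ for the excess risk. An ideal exhaustive search attains

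$$\mathsf T^\star=\min_{\lambda\in\Lambda}\ \mathcal E(\phi_\lambda). \tag{T}$$

**Assumption 1.** For each $\lambda\in\Lambda$, the function $\mathcal L_\lambda$ is $\mu_\lambda$-strongly convex and $\beta_\lambda$-smooth, where $0<\mu\le\mu_\lambda\le\beta_\lambda\le\beta$ and $\beta_\lambda/\mu_\lambda\le\kappa$. The risk $R$ is $\mu_R$-strongly convex and $\beta_R$-smooth, with $\kappa_R=\beta_R/\mu_R$.

The individual requirements need not be convex, and no relation between training and test labels is assumed. The main special case is *least squares*, where $\xi=(x,y)$, $\ell(\phi;\xi)=\frac12(\phi(x)-y)^2$, and $\langle\phi,\psi\rangle=\mathbb E[\phi(x)\psi(x)]$. Here $\kappa_R=1$. Using this inner product requires the second moments of the test features, but no labels.

## 3 Validated Resilient Learning

### 3.1 Validated Equilibrium

A constraint should be relaxed if improving the test risk would increase it. To first order, a unit gradient step on $R$ moves the $i$-th constraint to

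$$u_i(\phi)=c_i(\phi)-\langle\nabla c_i(\phi),\nabla R(\phi)\rangle. \tag{1}$$

We seek a predictor that is optimal for the levels it induces.

**Definition 1 (Validated equilibrium).** A multiplier $\lambda^\dagger\in\Lambda$ is a validated equilibrium if $\phi^\dagger=\phi_{\lambda^\dagger}$ satisfies

$$(\lambda-\lambda^\dagger)^T\big(c(\phi^\dagger)-u(\phi^\dagger)\big)\le0\quad\text{for all }\lambda\in\Lambda. \tag{2}$$

Condition (2) says that $\lambda^\dagger$ maximizes over $\Lambda$ the dual function of (P$_u$) at the levels $u=u(\phi^\dagger)$. It involves no relaxation cost.

### 3.2 Global Near-Optimality

Define

$$r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \gamma=\kappa_Rr^2,\qquad K=K(\kappa,\kappa_R)=\begin{cases}\left(\dfrac{1+\gamma}{1-\gamma}\right)^2,&\gamma<1,\\[2mm] \infty,&\gamma\ge1.\end{cases} \tag{3}$$

The factor is finite exactly when $(\sqrt\kappa-1)(\sqrt{\kappa_R}-1)<2$. For least squares it is always finite and equals the Kantorovich constant

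$$K(\kappa,1)=\frac{(\kappa+1)^2}{4\kappa}.$$

Both upper bounds in this paper rest on the following inequality (see Appendix A for the proofs of this section).

**Proposition 1.** Under Assumption 1 with $\gamma<1$, every $\phi\in\mathcal F$ and $\lambda\in\Lambda$ satisfy

$$\mathcal E(\phi)\le K\,\mathcal E(\phi_\lambda)+\frac{\sqrt{K/\kappa}}{\mu_\lambda}\,\big\langle\nabla R(\phi),\nabla\mathcal L_\lambda(\phi)\big\rangle. \tag{4}$$

Although $\mathcal E(\phi_\lambda)$ is non-convex in $\lambda$, the inner product in (4) is affine in $\lambda$. It also uses gradients only at $\phi$. So $m+1$ inner products compare the current predictor with every specification at once.

**Proposition 2.** Under Assumption 1, a validated equilibrium exists. If $\gamma<1$, every validated equilibrium satisfies $\mathcal E(\phi^\dagger)\le K\,\mathsf T^\star$.

In particular, when $\gamma<1$ and some specification yields the minimizer of the test risk, every equilibrium yields it too.

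For quadratics, the constant in (3) combines the angle bounds of Kantorovich and Wielandt [15]. The proof of (4) for general functions uses an interpolation argument in the spirit of [16]. Similar factors appear for projected fixed-point equations [17].

### 3.3 Relation to Classical Tuning Tasks

**Hypergradient descent.** When $\mathcal L_\lambda$ is twice continuously differentiable, the $i$-th partial derivative of $\mathcal E(\phi_\lambda)$ is $-\langle\nabla c_i,(\nabla^2\mathcal L_\lambda)^{-1}\nabla R\rangle$. Condition (2) is stationarity with the Hessian replaced by the identity. Restoring the Hessian destroys the guarantee.

**Proposition 3.** For every $\kappa>3+2\sqrt2$, there is a problem satisfying Assumption 1 with $\kappa_R=1$ and one convex quadratic constraint for which $\mathsf T^\star=0$, yet (T) has a strict local minimum of positive value.

**Federated learning.** In least squares, let $c_i$ be the empirical risk of client $i$ and $c_0$ their average. Suppose that each client's empirical mean of $\phi(x)^2$ lies between $(1-s)\|\phi\|^2$ and $(1+s)\|\phi\|^2$ for all $\phi\in\mathcal F$, where $s<1$. Then $K\le1/(1-s^2)$, however much the clients' labels disagree. For $s=1/3$, the factor is $9/8$.

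**Invariance.** Let $c_0$ be as above and $c_i(\phi)=\frac12\mathbb E[(\phi(x)-\phi(T_ix))^2]$, where $T_i$ preserves the law of $x$. Then Assumption 1 holds with $\kappa=(1+s+4D)/(1-s)$, regardless of how many transformations there are or which of them are true invariances.

**Convex aggregation.** In least squares, take $c_0=\frac12\|\phi\|^2$, $c_i=-\langle f_i,\phi\rangle$, and $\Lambda$ the simplex. Then $\phi_\lambda=\sum_i\lambda_if_i$ and $K=1$, so (T) is the convex aggregation problem [18].

## 4 Validated Resilient Learning Algorithm

Algorithm 1 has the three updates of the resilient algorithm in [1], with the level update replaced by a one-sample estimate of (1). Let $H(\lambda)$ be the entropy of the probability vector $(1-\|\lambda\|_1/D,\ \lambda/D)$.

> **Algorithm 1** (step sizes $\eta_\phi,\eta_\lambda$; $\phi^{(1)}=0$). For $t=1,\dots,N$:
>
> 1. *Multipliers:* $\ \lambda^{(t)}=\arg\max_{\lambda\in\Lambda}\big\{H(\lambda)+\frac{\eta_\lambda}{D}\sum_{j<t}\lambda^Tg^{(j)}\big\}$.
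> 2. *Levels:* $\ u_i^{(t)}=c_i(\phi^{(t)})-\langle\nabla c_i(\phi^{(t)}),\nabla\ell(\phi^{(t)};\xi_t)\rangle$, and $g^{(t)}=c(\phi^{(t)})-u^{(t)}$.
> 3. *Predictor:* $\ \phi^{(t+1)}=\phi^{(t)}-\eta_\phi\nabla\mathcal L_{\lambda^{(t)}}(\phi^{(t)})$.
>
> Return $\hat\phi=\phi^{(t)}$ for a uniformly random $t\le N$.

The *exact variant* sets $\phi^{(t)}=\phi_{\lambda^{(t)}}$ after step 1 and omits step 3. Its output solves (P$_u$) for $u=c(\hat\phi)$, so it also returns a specification. By convexity of $\mathcal E$, the bounds below hold for the average iterate as well.

Let $\rho=\max_{\lambda\in\Lambda}\|\nabla\mathcal L_\lambda(0)\|/\mu$. All iterates will lie in the ball of radius $\rho$.

**Assumption 2.** For $\|\phi\|\le\rho$, we have $\mathbb E[\nabla\ell(\phi;\xi)]=\nabla R(\phi)$ and $\mathbb E\big[\max_{1\le i\le m}\langle\nabla c_i(\phi),\nabla\ell(\phi;\xi)\rangle^2\big]\le V^2$.

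This assumption controls only $m$ directions of the held-out gradient, whose norm may grow with the dimension.

**Theorem 1.** Let Assumptions 1 and 2 hold with $\gamma<1$. With $\eta_\phi=1/(\beta\sqrt N)$ and $\eta_\lambda=\sqrt{\log(m+1)/N}/V$, Algorithm 1 satisfies

$$\mathbb E[\mathcal E(\hat\phi)]\le K\,\mathsf T^\star+\frac{\sqrt K}{\mu\sqrt N}\Big[2DV\sqrt{\log(m+1)}+\beta\big(\mathcal E(0)+2\beta_R\rho^2\big)\Big]. \tag{5}$$

The exact variant satisfies (5) without the second term in the brackets.

The proof is in Appendix B. The algorithm does not need to know $\kappa$ or $\kappa_R$, and the proof uses the bound $\beta_\lambda/\mu_\lambda\le\kappa$ only at the optimal $\lambda$. The passage from equilibria to no-regret sequences follows the pattern of smoothness arguments in games [19]. Testing linearizations of convex functionals on fresh samples, with multiplicative weights over the functionals, also appears in hypothesis selection [20, 21].

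A faster rate is available when $m$ is small. In the exact variant, start at any $\lambda^{(1)}\in\Lambda$ and replace step 1 by the online Newton step [22]:

$$A_t=D^{-2}I+\eta^2\sum_{j\le t}g^{(j)}g^{(j)T},\qquad \lambda^{(t+1)}=\Pi^{A_t}_\Lambda\big(\lambda^{(t)}+\eta A_t^{-1}g^{(t)}\big), \tag{6}$$

where $\Pi^{A_t}_\Lambda$ is the projection onto $\Lambda$ in the norm defined by $A_t$.

**Assumption 3.** For all $\lambda\in\Lambda$ and $w\in\mathcal F$, $\ \mathbb E[\langle\nabla\ell(\phi_\lambda;\xi),w\rangle^2]\le B^2\|w\|^2$.

**Theorem 2.** Let Assumptions 1–3 hold with $\gamma<1$. For $\epsilon\in(0,1]$ and $\eta=\epsilon\mu\mu_R/(6\sqrt KB^2\beta^2)$, the exact variant with update (6) satisfies

$$\mathbb E[\mathcal E(\hat\phi)]\le(1+\epsilon)K\,\mathsf T^\star+\frac{5KB^2\beta^2}{\epsilon\mu^2\mu_R}\cdot\frac{2+m\log(1+N\eta^2D^2V^2)}{N}.$$

For convex aggregation, the minimax rate is $m/N$ when $m\le\sqrt N$ and $\sqrt{\log(1+m/\sqrt N)/N}$ otherwise [18]. The additive terms of Theorems 1 and 2 match these rates up to logarithms. We next show that the factor $K$ is exact.

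## 5 Optimality of the Approximation Factor

### 5.1 Black-Box Learners

A *black-box learner* knows $\mathcal F$, $\Lambda$, and $c_1,\dots,c_m$, and receives $N$ held-out samples. It makes adaptive queries of two kinds:

- the value and gradient of $c_0$, or of some $\ell(\cdot;\xi_t)$, at any point;
- the minimizer of $c_0+\psi$, for any proper closed convex function $\psi$.

For convex requirements, the second kind includes a complete training run with any levels, penalties, or relaxation cost of the type used in [1]. The learner may be randomized and may output any element of $\mathcal F$.

**Theorem 3.** Fix $\kappa>1$, $\kappa_R\ge1$, and $0\le\alpha<K(\kappa,\kappa_R)$, where $K$ may be infinite. There is $\nu>0$ such that the following holds for all $m,N\ge1$. For every black-box learner making at most $e^{\nu m}$ queries, there is a problem satisfying Assumptions 1–3 on which

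$$\mathcal E(\hat\phi)\ge\alpha\,\mathsf T^\star+\nu\qquad\text{with probability at least }1-8e^{-\nu m}.$$

This problem has linear requirements, $\Lambda=[0,1]^m$, and $\dim\mathcal F\le(m+N)/\nu$. The quantities $\mu^{-1},\mu_R^{-1},\beta,\beta_R,\rho,V,B,\mathcal E(0)$ are at most $1/\nu$. If $\kappa_R=1$, the test loss and inner product are those of least squares.

The proof is in Appendix C. The gap $\nu$ does not depend on $N$, so no vanishing dimension-free term can absorb it. The obstruction is computational: on the same problems, grid search with $e^{O(m)}$ training runs and $O(m)$ samples comes within any fixed constant of $\mathsf T^\star$.

### 5.2 Explicit Problems

Theorem 3 relies on an objective that is accessed through queries. When the output must be a specification, the least squares threshold persists even if the whole problem is given explicitly.

**Theorem 4.** Fix a rational $\kappa>1$ and $1\le\alpha<(\kappa+1)^2/(4\kappa)$. Consider least squares problems over all functions on a finite set, with an explicit test distribution and $\Lambda=[0,1]^m$. Let each of $c_0,\dots,c_m$ be the expectation of a convex quadratic (possibly linear) function of $\phi(x)$, and let Assumption 1 hold with $\mu=1$ and $\beta=\kappa$. It is NP-hard to distinguish $\mathsf T^\star\le\kappa/4$ from $\mathsf T^\star>\alpha\kappa/4$, even when $V$ is polynomially bounded.

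The proof is in Appendix D. Conversely, run the exact variant with $\nabla R$ in place of $\nabla\ell$ and keep the best iterate. By Theorem 1, this attains $K\mathsf T^\star+\epsilon$ on these problems after a number of iterations polynomial in the input size and $1/\epsilon$.

## 6 Conclusion

For smooth, strongly convex problems with bounded multipliers and $\gamma<1$, one training run competes with exhaustive search over constraint levels up to the factor $K$ and a vanishing term. In high dimension, any smaller factor requires exponentially many black-box queries, and for least squares it is NP-hard to find multipliers that achieve one. The results do not cover non-convex parametrizations, and the factor grows with the condition numbers. They concern requirements that serve the test risk, not those that must hold regardless of it. The polynomial-time threshold for explicit problems with $\kappa_R>1$ remains open.

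## Appendix A: Proofs for Section 3

We use one standard fact [23, Sec. 2.1]. If $f$ is $\mu'$-strongly convex and $\beta'$-smooth, then for $\eta>0$,

$$\phi\mapsto\phi-\eta\nabla f(\phi)\ \text{ is Lipschitz with constant }\max\{|1-\eta\mu'|,\ |1-\eta\beta'|\}. \tag{7}$$

### A.1 Proposition 1

Inequality (4) is homogeneous in $R$, so assume $\mu_R=1$. Set

$$v=\phi-\phi_\lambda,\qquad M=\kappa_R-1,\qquad t=\frac{1+\gamma}{2},\qquad z=\frac{\nabla R(\phi)}{t}.$$

Note that $\gamma\le t\le1$ and $\gamma/t^2=1-1/K$.

**Step 1: an upper model of the risk.** Define

$$h(x)=R(\phi-x)-R(\phi)+t\langle z,x\rangle-\tfrac12\|x\|^2,\qquad x\in\mathcal F.$$

This function is convex and $M$-smooth, with $h(0)=0$ and $\nabla h(0)=0$. Hence $h\ge0$. Let $q=v-\nabla h(v)/M$ and $a=h(v)-\frac M2\|v-q\|^2$. If $M=0$, then $h\equiv0$ and we take $q=v$. Smoothness at $0$ and at $v$ gives

$$h(x)\le\tfrac M2\|x\|^2,\qquad h(x)\le a+\tfrac M2\|x-q\|^2.$$

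In particular, $a\ge h(q)\ge0$. Write $x=(1-t)(x-tq)+t(x+(1-t)q)$. Apply convexity, using the first bound at the first point and the second bound at the second. This yields

$$h(x)\le ta+\tfrac M2\|x-tq\|^2. \tag{8}$$

**Step 2: comparing excess risks.** We have $\mathcal E(\phi)=\max_x\{t\langle z,x\rangle-\frac12\|x\|^2-h(x)\}$. Inserting (8) and maximizing the resulting quadratic gives

$$\mathcal E(\phi)\ge\frac{t^2}{2\kappa_R}\Big[\|z\|^2+2M\langle z,q\rangle-M\|q\|^2\Big]-ta.$$

Multiply by $\gamma/t^2$ and use $\gamma/t\le1$ and $a\ge0$:

$$\Big(1-\frac1K\Big)\mathcal E(\phi)\ge\frac{r^2}{2}\Big[\|z\|^2+2M\langle z,q\rangle-M\|q\|^2\Big]-a. \tag{9}$$

By the definitions of $h$ and $a$,

$$\mathcal E(\phi)-\mathcal E(\phi_\lambda)=t\langle z,v\rangle-\tfrac12\|v\|^2-\tfrac M2\|v-q\|^2-a. \tag{10}$$

Subtracting (9) from (10),

$$\frac{\mathcal E(\phi)}K-\mathcal E(\phi_\lambda)\le t\langle z,v\rangle-\frac{\|v\|^2+r^2\|z\|^2}{2}+\frac M2\Big[2\langle q,v-r^2z\rangle-(1-r^2)\|q\|^2-\|v\|^2\Big].$$

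The maximum of the last bracket over $q$ is $\frac{r^2}{1-r^2}\big(\|v\|^2-2\langle z,v\rangle+r^2\|z\|^2\big)$. Let $k=Mr^2/(1-r^2)$. Then

$$1-k=\frac{1-\gamma}{1-r^2}>0,\qquad t-k=(1-k)\frac{1+r^2}{2}.$$

Collecting terms and using $\|v\|^2+r^2\|z\|^2\ge2r\|z\|\|v\|$, we obtain

$$\frac{\mathcal E(\phi)}K-\mathcal E(\phi_\lambda)\le\frac{1-\gamma}{2}\cdot\frac{1+r^2}{1-r^2}\Big[\langle z,v\rangle-\frac{2r}{1+r^2}\|z\|\|v\|\Big]. \tag{11}$$

**Step 3: using the Lagrangian.** Let $w=\nabla\mathcal L_\lambda(\phi)$ and $\eta=2/((1+\kappa)\mu_\lambda)$. Since $\nabla\mathcal L_\lambda(\phi_\lambda)=0$, (7) gives

$$\|v-\eta w\|\le\frac{\kappa-1}{\kappa+1}\|v\|=\frac{2r}{1+r^2}\|v\|.$$

By Cauchy–Schwarz, the bracket in (11) is at most $\eta\langle z,w\rangle$. Since $\frac{1+r^2}{1-r^2}=\frac{\kappa+1}{2\sqrt\kappa}$ and $z=2\nabla R(\phi)/(1+\gamma)$, the right side of (11) is at most

$$\frac{1-\gamma}{1+\gamma}\cdot\frac{\langle\nabla R(\phi),w\rangle}{\sqrt\kappa\,\mu_\lambda}.$$

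Multiplying by $K$ proves (4). ∎

### A.2 Proposition 2

Strong convexity gives $\|\phi_{\lambda'}-\phi_\lambda\|\le\|\sum_i(\lambda_i'-\lambda_i)\nabla c_i(\phi_\lambda)\|/\mu$, so $\lambda\mapsto\phi_\lambda$ is continuous. By Brouwer's theorem, the map $\lambda\mapsto\Pi_\Lambda\big(\lambda+c(\phi_\lambda)-u(\phi_\lambda)\big)$ has a fixed point, where $\Pi_\Lambda$ is the Euclidean projection. Its fixed points satisfy (2).

At an equilibrium, $\nabla\mathcal L_{\lambda^\dagger}(\phi^\dagger)=0$. The left side of (2) therefore equals $\langle\nabla R(\phi^\dagger),\nabla\mathcal L_\lambda(\phi^\dagger)\rangle$. Apply (4) with a minimizer $\lambda$ of (T). ∎

### A.3 Proposition 3

Let $\mathcal F=\mathbb R^2$, $e=(1,0)^T$, and

$$H_0=\begin{pmatrix}a'&b\\b&a\end{pmatrix},\quad H_1=\begin{pmatrix}a&b\\b&a'\end{pmatrix},\quad (a,a',b)=\frac{\big(2\kappa,\ \kappa^2+1,\ \sqrt\kappa(\kappa-1)\big)}{\kappa+1}.$$

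Both matrices have trace $\kappa+1$ and determinant $\kappa$, hence eigenvalues $1$ and $\kappa$. Take $c_0=\frac12(\phi-e)^TH_0(\phi-e)$, $c_1=\frac12\phi^TH_1\phi$, and $\Lambda=[0,D]$. Every Lagrangian has condition number at most $\kappa$, and $\phi_\lambda=(H_0+\lambda H_1)^{-1}H_0e$.

Let $R(\phi)=\frac12\|\phi-\phi_D\|^2$, so that $\mathsf T^\star=0$. The derivative of $\mathcal E(\phi_\lambda)$ at $\lambda=0$ is $-(e-\phi_D)^TH_0^{-1}H_1e$. As $D\to\infty$, we have $\phi_D\to0$, and this derivative tends to $(b^2-a^2)/\kappa$. The limit is positive when $\kappa-1>2\sqrt\kappa$, that is, when $\kappa>3+2\sqrt2$. For large $D$, the point $\lambda=0$ is thus a strict local minimum with value close to $1/2$. ∎

## Appendix B: Proofs of Theorems 1 and 2

Fix a minimizer $\lambda$ of (T) and let $\Delta_t=(\lambda-\lambda^{(t)})^Tg^{(t)}$.

Strong convexity gives $\|\phi_{\lambda'}\|\le\rho$ for all $\lambda'\in\Lambda$. For gradient steps, (7) gives $\|\phi^{(t+1)}\|\le(1-\eta_\phi\mu)\|\phi^{(t)}\|+\eta_\phi\mu\rho$. Hence all iterates have norm at most $\rho$, and Assumption 2 yields $\mathbb E\|g^{(t)}\|_\infty^2\le V^2$.

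The pair $(\phi^{(t)},\lambda^{(t)})$ depends only on $\xi_1,\dots,\xi_{t-1}$. Writing $\mathbb E_t$ for the expectation given these samples,

$$\langle\nabla R(\phi^{(t)}),\nabla\mathcal L_\lambda(\phi^{(t)})\rangle=\mathbb E_t[\Delta_t]+S_t,\qquad S_t=\langle\nabla R(\phi^{(t)}),\nabla\mathcal L_{\lambda^{(t)}}(\phi^{(t)})\rangle.$$

Averaging (4) over $t$ gives

$$\mathbb E[\mathcal E(\hat\phi)]\le K\mathsf T^\star+\frac{\sqrt K}{\mu N}\Big[\mathbb E\sum_{t=1}^N(\Delta_t+S_t)\Big]_+. \tag{12}$$

In the exact variant, $S_t=0$.

### B.1 Theorem 1

Follow-the-regularized-leader, with a $\sigma$-strongly convex regularizer of range $\Omega$, has regret at most $\Omega+\sigma^{-1}\sum_t\|g^{(t)}\|_*^2$ on linear gains [24, Thm. 2.11]. Step 1 uses the regularizer $-DH/\eta_\lambda$. It has $\sigma=1/(D\eta_\lambda)$ in the $\ell_1$ norm and $\Omega\le D\log(m+1)/\eta_\lambda$. Therefore

$$\mathbb E\sum_t\Delta_t\le\frac{D\log(m+1)}{\eta_\lambda}+D\eta_\lambda NV^2=2DV\sqrt{N\log(m+1)}.$$

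For the gradient steps, the test risk serves as a potential. We have $\|\nabla\mathcal L_{\lambda^{(t)}}(\phi^{(t)})\|\le\beta\|\phi^{(t)}-\phi_{\lambda^{(t)}}\|\le2\beta\rho$. Smoothness of $R$ then gives

$$\mathcal E(\phi^{(t+1)})\le\mathcal E(\phi^{(t)})-\eta_\phi S_t+2\beta_R\eta_\phi^2\beta^2\rho^2.$$

Summing and using $\mathcal E\ge0$ yields $\sum_tS_t\le\beta\sqrt N\big(\mathcal E(0)+2\beta_R\rho^2\big)$. Substitute both bounds into (12). ∎

### B.2 Theorem 2

The projection in (6) is non-expansive in the $A_t$ norm, so

$$\|\lambda^{(t+1)}-\lambda\|_{A_t}^2\le\|\lambda^{(t)}-\lambda\|_{A_{t-1}}^2+\eta^2\Delta_t^2-2\eta\Delta_t+\eta^2g^{(t)T}A_t^{-1}g^{(t)}.$$

The last term equals $1-\det A_{t-1}/\det A_t$, which is at most $\log(\det A_t/\det A_{t-1})$. Also, $\|\lambda^{(1)}-\lambda\|_{A_0}^2\le2$, and the AM–GM inequality gives

$$\log\frac{\det A_N}{\det A_0}\le m\log\Big(1+\eta^2D^2\sum_t\|g^{(t)}\|_\infty^2\Big).$$

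Summing over $t$ and applying Jensen's inequality,

$$\mathbb E\sum_t\Delta_t\le\frac{\Gamma}{2\eta}+\frac\eta2\,\mathbb E\sum_t\Delta_t^2,\qquad\Gamma=2+m\log(1+N\eta^2D^2V^2).$$

Since $\nabla\mathcal L_{\lambda^{(t)}}(\phi^{(t)})=0$, we have $\Delta_t=\langle\nabla\ell(\phi^{(t)};\xi_t),\nabla\mathcal L_\lambda(\phi^{(t)})\rangle$. Assumption 3 and strong convexity of $R$ give

$$\mathbb E_t[\Delta_t^2]\le B^2\beta^2\|\phi^{(t)}-\phi_\lambda\|^2\le\frac{4B^2\beta^2}{\mu_R}\big(\mathcal E(\phi^{(t)})+\mathsf T^\star\big).$$

With $\bar{\mathcal E}=\mathbb E[\mathcal E(\hat\phi)]$ and the stated $\eta$, (12) becomes

$$\bar{\mathcal E}\le K\mathsf T^\star+\frac\epsilon3\big(\bar{\mathcal E}+\mathsf T^\star\big)+\frac{3KB^2\beta^2\,\Gamma}{\epsilon\mu^2\mu_RN}.$$

Rearrange, using $K\ge1$, $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$, and $3/(1-\epsilon/3)\le5$. ∎

## Appendix C: Proof of Theorem 3

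We place a pair of quadratics that is extremal for Proposition 2 in a random plane, and make both invisible away from that plane. Hiding directions from an oracle is a classical technique [25].

Write $s(k)=(k-1)/(k+1)$. Choose $(\kappa',\kappa_R')$ in the relative interior of the segment from $(1,1)$ to $(\kappa,\kappa_R)$ such that $\alpha<K':=K(\kappa',\kappa_R')<\infty$. Let $\gamma'$ be the corresponding value of $\gamma$. Choose $\varepsilon\in(0,1]$ with

$$(1+7\varepsilon)s(\kappa')\le s(\kappa),\qquad(1+7\varepsilon)s(\kappa_R')\le s(\kappa_R).$$

For small enough $\delta\in(0,1)$, there is a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\log\delta]$, equals $1$ on $[0,\infty)$, and satisfies $|\chi'|,|\chi''|\le\varepsilon$. Fix such a $\delta$ with $\delta^2\le(1-\alpha/K')/4$. None of these choices depends on $m$ or $N$.

**The hidden plane.** Let $n=\lceil4m+16N/\delta^2\rceil$. The input space is the disjoint union of $X_1=\{1,\dots,m\}$ and a set $X_2$ of $n$ points. Each part has mass $1/2$, spread uniformly. Let $\mathcal F$ be all real functions on this space, with the $L^2$ inner product.

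Let $a$ take independent uniform values $\pm\sqrt2$ on $X_1$ and vanish on $X_2$. Define $b$ independently in the same way on $X_2$. Then $a$ and $b$ are orthonormal. Let $p=p(\phi)$ be the projection of $\phi$ onto their span.

For a symmetric operator $A$ on this plane, set

$$Q_A(\phi)=\tfrac12\chi(\zeta(\phi))\langle p,Ap\rangle,\qquad\zeta(\phi)=\log\frac{\|p\|}{\|\phi\|},$$

with $Q_A=0$ where $p=0$. This function is 2-homogeneous and smooth away from the origin. We have $\|\nabla\zeta\|\le2/\|p\|$ and $\|\nabla^2\zeta\|\le2/\|p\|^2$. The product rule gives

$$\|\nabla^2Q_A\|\le\|A\|\big(1+4|\chi'|+2|\chi''|+|\chi'|\big)\le(1+7\varepsilon)\|A\|.$$

Thus $Q_A$ has three properties:

1. Its gradient is $(1+7\varepsilon)\|A\|$-Lipschitz on $\mathcal F$.
2. Its value and gradient vanish wherever $\|p\|\le\delta\|\phi\|$.
3. On the plane, $Q_A(\phi)=\frac12\langle\phi,A\phi\rangle$ and $\nabla Q_A(\phi)=A\phi$, because $\chi(0)=1$ and $\chi'(0)=0$.

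**The problem.** Define $\theta\in(0,\pi/2)$ by $\sin\theta=s(\kappa')$, so that $\kappa_R'\tan^2(\theta/2)=\gamma'$. In the basis $(a,b)$, let

$$d=\begin{pmatrix}\cos\theta\\ \sin\theta\end{pmatrix},\qquad A=\sin\theta\begin{pmatrix}\sin\theta&-\cos\theta\\-\cos\theta&-\sin\theta\end{pmatrix}.$$

Then $\|A\|=s(\kappa')$ and $(I+A)d=(\cos\theta)\,a$. Let the symmetric operator $G$ have eigenvalue $h_-=1-s(\kappa_R')$ along $(\cos\frac\theta2,\sin\frac\theta2)$ and eigenvalue $h_+=1+s(\kappa_R')=\kappa_R'h_-$ in the orthogonal direction. Put $\tau=\sin\theta\cos\theta/\langle d,Gd\rangle$. The labels are $y=b(x)$, and

$$c_i(\phi)=-\frac{\sqrt2\,\tau}{m}\phi(i),\qquad c_0=\tfrac12\|\phi\|^2+Q_A-\tfrac12\sum_{i=1}^mc_i,$$

$$\ell(\phi;x,y)=\tfrac12(\phi(x)-y)^2+Q_{G-I}(\phi).$$

If $\kappa_R=1$, then $G=I$ and $\ell$ is the squared loss. In general,

$$\mathcal L_\lambda(\phi)=\tfrac12\|\phi\|^2+Q_A(\phi)-\langle f_\lambda,\phi\rangle,\qquad R(\phi)=\tfrac12\|\phi-b\|^2+Q_{G-I}(\phi),$$

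where $f_\lambda(i)=\sqrt2\tau(2\lambda_i-1)$ on $X_1$ and $f_\lambda=0$ on $X_2$.

**The assumptions.** By property 1, Assumption 1 holds with $\mu=1-s(\kappa)$, $\beta=1+s(\kappa)$, $\mu_R=1-s(\kappa_R)$, and $\beta_R=1+s(\kappa_R)$. Also $\rho=\tau/\mu$. For every $w\in\mathcal F$,

$$\langle\nabla\ell(\phi;x,y),w\rangle=(\phi(x)-y)w(x)+\langle\nabla Q_{G-I}(\phi),w\rangle. \tag{13}$$

Since $\|\nabla c_i\|_\infty=2\sqrt2\tau$ for $i\ge1$, Assumption 2 holds with a constant $V$.

The gradient $\nabla Q_A(\phi)$ is a vector in the plane plus $\omega\phi$, where $|\omega|\le\varepsilon/2$. Hence $(1+\omega)\phi_\lambda$ equals $f_\lambda$ plus a vector in the plane of norm at most $\tau+2\rho$. Vectors in the plane satisfy $\|\cdot\|_\infty\le\sqrt2\|\cdot\|$. So $\|\phi_\lambda\|_\infty$ is bounded by a constant, and (13) gives Assumption 3 with a constant $B$.

**A good specification.** By property 3, the minimizer of $R$ is $G^{-1}b$. Hence

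$$\mathcal E(0)=\tfrac12\langle b,G^{-1}b\rangle=\frac{(1+\gamma')\cos^2(\theta/2)}{2h_+}.$$

This constant is at least $1/4$, because $G\preceq2I$. One corner $\lambda^\circ$ of $[0,1]^m$ has $f_{\lambda^\circ}=\tau a$. By property 3, $\phi_{\lambda^\circ}=(\tau/\cos\theta)\,d$. Since $\langle d,Gd\rangle=h_-(1+\gamma')\cos^2(\theta/2)$,

$$R(0)-R(\phi_{\lambda^\circ})=\frac{\sin^2\theta}{2\langle d,Gd\rangle}=\frac{4\gamma'}{(1+\gamma')^2}\,\mathcal E(0).$$

It follows that $\mathsf T^\star\le\mathcal E(\phi_{\lambda^\circ})=\mathcal E(0)/K'$.

**The learner does not find it.** Run the learner on the true samples, but answer its queries as if both $Q$ terms were zero. List every point that it queries, receives as a minimizer, or outputs. The list has at most $e^{\nu m}+1$ elements and depends only on the samples and the learner's randomness. Condition on these. The signs of $a$ and the unsampled signs of $b$ remain independent and uniform.

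Fix $\phi$ in the list. By Hoeffding's inequality, $|\langle\phi,a\rangle|\le\delta\|\phi\|/2$ except with probability $2e^{-m\delta^2/8}$. The sampled coordinates contribute at most $\sqrt{N/n}\,\|\phi\|\le\delta\|\phi\|/4$ to $|\langle\phi,b\rangle|$. The others contribute at most $\delta\|\phi\|/4$, except with probability $2e^{-n\delta^2/32}\le2e^{-m\delta^2/8}$. For $\nu\le\delta^2/16$, a union bound shows that all listed points satisfy $\|p\|\le\delta\|\phi\|$ with probability at least $1-8e^{-\nu m}$.

On this event, property 2 shows that all values and gradients were answered correctly. Each simulated minimizer satisfies $0\in\nabla c_0+\partial\psi$ for the true $c_0$, so it is the unique true minimizer. The simulated and true runs therefore coincide. Their output satisfies

$$R(\hat\phi)\ge\tfrac12\|\hat\phi\|^2-\delta\|\hat\phi\|+\tfrac12\ge R(0)-\frac{\delta^2}{2}.$$

Consequently,

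$$\mathcal E(\hat\phi)-\alpha\mathsf T^\star\ge\Big(1-\frac{\alpha}{K'}\Big)\mathcal E(0)-\frac{\delta^2}2\ge\frac{1-\alpha/K'}{8}.$$

By averaging, some fixed pair $(a,b)$ gives the same probability bound. Taking $\nu$ small enough proves the theorem. ∎

To verify the remark on grid search, note that $\|\phi_\lambda-\phi_{\lambda'}\|\le2\tau\|\lambda-\lambda'\|_\infty/\mu$ and that the losses $\ell(\phi_\lambda;\xi)$ are uniformly bounded. A grid of constant mesh, Hoeffding's inequality, and a union bound give the claim.

## Appendix D: Proof of Theorem 4

We reduce from Label Cover. An instance is a bipartite graph with a map $\pi_e:[q]\to[q]$ on each edge $e=(v,v')$. A labeling satisfies $e$ if $\pi_e$ sends the label of $v$ to the label of $v'$. For every $\delta>0$ there is a $q$ for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a $\delta$ fraction can [26, 27]. Fix a small rational $\delta\in(0,1)$, to be chosen below, and let $p=1/(\kappa+1)$.

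**Multipliers.** Introduce a multiplier $\lambda_{v,k}$ for each vertex $v$ and label $k$. Introduce another, $\lambda_{e,\omega}$, for each edge $e$ and each $\omega\in\{0,1\}^q$. Consider the equations

$$\sum_k\lambda_{v,k}=1,\qquad\sum_{k:\,\pi_e(k)=k'}\lambda_{v,k}=\lambda_{v',k'},\qquad\lambda_{e,\omega}=\sum_k\omega_k\lambda_{v',k}. \tag{14}$$

The first is imposed at every vertex, and the others for all $e=(v,v')$, $k'$, and $\omega$. The last family is the usual long-code encoding of a label. Write (14) as $A\lambda=b$, with $J$ rows, and let $W=\lceil(\kappa+1)J/\delta\rceil$.

**The problem.** With probability $1/2$, the input is a *main point* $x=(e,\omega)$, where $e$ is uniform and $\omega$ has independent Bernoulli($p$) entries. Otherwise it is a uniform *check point* $j\in[J]$. All test labels are zero, so $\mathcal E(\phi)=\frac12\|\phi\|^2$. The objective and requirements are the expectations of the following losses:

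| | main point $x$ | check point $j$ |
|---|---|---|
| $c_0$ | $\frac12(\phi(x)-1)^2$ | $\frac12(\phi(j)+Wb_j)^2$ |
| $c_i$ | $\mathbf 1\{i=x\}\frac{\kappa-1}{2}(\phi(x)-\kappa-1)^2$ | $-WA_{ji}\,\phi(j)$ |

For $\lambda\in[0,1]^m$, the Hessian of $\mathcal L_\lambda$ is diagonal with entries in $[1,\kappa]$. Since $q$ is constant, the size, the coefficients, and the inverse point masses are polynomially bounded. Hence so is $V$.

Pointwise minimization gives $\phi_\lambda(j)=W(A\lambda-b)_j$ and $\phi_\lambda(x)^2=F(\lambda_x)$, where

$$F(z)=\left(\frac{1+(\kappa^2-1)z}{1+(\kappa-1)z}\right)^2,\qquad F(0)=1,\quad F(1)=\kappa^2,\quad F(p)=\frac{(\kappa+1)^2}{4}.$$

Therefore

$$4\,\mathcal E(\phi_\lambda)=\mathbb E_{e,\omega}\big[F(\lambda_{e,\omega})\big]+\frac{W^2}{J}\|A\lambda-b\|_2^2. \tag{15}$$

**Satisfiable instances.** A satisfying labeling gives a $\{0,1\}$ solution of (14). In it, $\lambda_{e,\omega}$ is a coordinate of $\omega$, so it equals one with probability $p$. Then (15) equals $(1-p)+p\kappa^2=\kappa$, and $\mathsf T^\star\le\kappa/4$.

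**Instances of value at most $\delta$.** Take any $\lambda\in\Lambda$ for which (15) is at most $F(p)$. By the choice of $W$, every equation in (14) holds within $\delta$. Normalize $(\lambda_{v,k})_k$ to a probability vector $P_v$. This changes it by at most $\delta$ in the $\ell_1$ norm. For $e=(v,v')$, the image of $P_v$ under $\pi_e$ then differs from $P_{v'}$ by at most $3\delta$ in each coordinate.

Label each vertex independently according to $P_v$. Edge $e$ is satisfied with probability at least $\|P_{v'}\|_2^2-3\delta$. Hence $\mathbb E_e\|P_{v'}\|_2^2\le4\delta$.

Given $e$, the variable $\omega^TP_{v'}$ has mean $p$ and variance at most $\|P_{v'}\|_2^2/4$. It differs from $\lambda_{e,\omega}$ by at most $2\delta$. Thus

$$\mathbb E_{e,\omega}|\lambda_{e,\omega}-p|\le\sqrt\delta+2\delta\le3\sqrt\delta.$$

Let $L_F$ be the Lipschitz constant of $F$ on $[0,1]$, which depends only on $\kappa$. Then (15) is at least $F(p)-3L_F\sqrt\delta$. This lower bound holds trivially for the remaining $\lambda$, so

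$$4\,\mathsf T^\star\ge\frac{(\kappa+1)^2}{4}-3L_F\sqrt\delta.$$

Since $\alpha\kappa<(\kappa+1)^2/4$, a small enough $\delta$ gives $\mathsf T^\star>\alpha\kappa/4$. ∎
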